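# The Complexity of Exact Simulation for Fully Adaptive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular reinforcement learning (RL) algorithms that update on a sparse schedule can be simulated exactly in time polylogarithmic in the number of episodes $K$. The standard optimistic algorithms, however, update after every episode. We show that they admit no such acceleration. Predicting the visit counts of UCBVI is PSPACE-complete, already for deterministic Markov decision processes with horizon four and a single initial state. Under the strong exponential time hypothesis, no simulator runs in time $K^{1-\epsilon}$ times a polynomial in the input size, even if constant total variation error is allowed. Episode-by-episode simulation is therefore essentially optimal. The same time lower bound holds for optimistic Q-learning with horizon two and scheduled initial states. We then show that transition noise removes the linear barrier. If the optimal next-state value has variance at least $\sigma^2$ under every nonterminal action, unmodified UCBVI can be simulated exactly in expected time $\widetilde O(\sqrt K/\sigma^2)$ times a polynomial in the problem size, with no gap assumption.

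## 1 Introduction

Tabular RL algorithms are commonly studied by running them for many episodes on a known Markov decision process (MDP). Such an experiment often reports only aggregate counts, whose description has length logarithmic in the number of episodes $K$. The size of the output thus gives no reason to spend time linear in $K$.

Zhang, Xue and Zheng (2026) showed that linear time is unnecessary for stage-based algorithms. They represent a batch of episodes by its *Markov flow*, the table of its visit and transition counts, and locate the end of the batch by hypergeometric splitting. This simulates UCB-Advantage and round-based Q-learning exactly, at a cost that grows as $\log^2K$. We give this property a name.

**Definition 1.1 (Simulation and fast-forwarding).** A *simulator* for a learner receives an MDP and an integer $K$, and returns a Markov flow. It is *exact* if this flow has the law of the learner's first $K$ episodes, and *approximate* if the two laws are within total variation distance $1/4$. It *fast-forwards* the learner if its expected running time is polynomial in $\log K$ and the description length of the MDP.

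Their method needs long stretches without learner updates. The two standard optimistic algorithms, UCBVI (Azar et al., 2017) and Q-learning with upper confidence bonuses (Jin et al., 2018), revise their estimates in every episode. One can replace them by batched variants, but the experiment then concerns a different algorithm. This leaves the basic question open:

> *Can a learner that adapts after every episode be simulated exactly, without running its episodes one at a time?*

There is reason to hope so. Late in a run, one episode changes the estimates very little, and on a deterministic bandit the counts of UCBVI can be found by binary search. We show that the answer is nevertheless no in general, and that it is yes for UCBVI when transitions are noisy.

**Our contributions.** We prove three results.

**UCBVI cannot be fast-forwarded.** On deterministic MDPs of horizon four, UCBVI can execute any iterated Boolean circuit with polynomial overhead per iteration (Theorem 3.1). Predicting its flow is PSPACE-complete, and the exponent of $K$ in conventional simulation is optimal under the strong exponential time hypothesis (Corollary 3.2). Learners with comparable regret guarantees can thus differ exponentially in the cost of simulating them.

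**Q-learning cannot be fast-forwarded.** For the original per-visit update, prediction is NP-hard at horizon two when initial states follow a given schedule. The same lower bound on the exponent holds (Theorem 3.3).

**Noise gives a quadratic speedup.** We give an exact simulator for unmodified UCBVI on every MDP (Theorem 4.1). Under a variance condition, its expected cost grows as $\sqrt K$ up to logarithms, however small the action gaps are (Theorem 4.2).

**Technical novelty.** In the reduction for UCBVI we choose only the MDP. The learner starts from zero counts, selects its own data, and passes through a burn-in phase that we cannot control. We therefore build a machine that stabilizes itself. Differences of visit counts act as memory, shared downstream bonuses act as a data bus, and the exploration of the initial state settles into an exact clock. For the upper bound, we show that the rescaled distance between a Q-value and its empirical Bellman backup is a reflected random walk. This distance certifies how many further visits can be aggregated. We bound the time it spends near zero by the cumulative optimism that also bounds regret.

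## 2 Problem Formulation

**Finite-horizon tabular MDP.** There are $S$ states and $H$ steps. Each state has its own set of at most $A$ actions. We call a triple $e=(h,s,a)$ an *edge*. It has a known deterministic reward $r_e\in[0,1]$ and a next-state distribution $P_e$. The optimal values are $Q^\star_e$ and $V^\star_h$. Except in Section 3.2, initial states are drawn independently from a fixed distribution. We write $n_e$ for the number of visits to $e$, and $n_e(s')$ for the number of these that led to $s'$. These counts form the Markov flow.

**UCBVI.** Initially $Q_e=H$ for all $e$. The learner acts greedily with respect to $Q$. After every episode it performs a *sweep* over $h=H,\dots,1$:
$$
U_e=r_e+\sum_{s'}\frac{n_e(s')}{n_e}V_{h+1}(s')+\frac{c}{\sqrt{n_e}},\qquad Q_e\leftarrow\min\{Q_e,U_e\},\qquad V_h(s)=\max_aQ_{(h,s,a)}. \tag{1}
$$
Here $V_{H+1}=0$, and $U_e=\infty$ if $n_e=0$. This is the Hoeffding version of Azar et al. (2017), with counts kept separately for each step. Their choice of $c$ is $7H\ln(5SAHK/\delta)$.

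**Q-learning.** Initially $Q_e=H$. On the $n$-th visit to $e=(h,s,a)$, with next state $s'$, the learner of Jin et al. (2018) sets
$$
Q_e\leftarrow(1-\alpha_n)Q_e+\alpha_n\Big(r_e+V_{h+1}(s')+\frac c{\sqrt n}\Big),\qquad \alpha_n=\frac{H+1}{H+n}, \tag{2}
$$
and $V_h(s)=\min\{H,\max_aQ_{(h,s,a)}\}$. It also acts greedily. Unless stated otherwise, both learners break ties by a fixed order of the actions.

**Computational conventions.** Lower bounds are in the ordinary bit model, with $K$ in binary. SETH denotes the randomized strong exponential time hypothesis (Impagliazzo and Paturi, 2001): for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\epsilon)N})$. Upper bounds use the unit-cost convention of Zhang, Xue and Zheng (2026) for arithmetic and for binomial and hypergeometric draws. We also count square roots at unit cost. The notation $\widetilde O$ hides powers of $\log(SAHKc)$.

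**Adaptive batch simulation.** Let $G_j$ be the flow of the first $j$ independent episodes under a fixed deterministic policy. A trigger $g(G_j)\in\{0,1\}$ is *prefix monotone* if it is nondecreasing in $j$. Let $\tau$ be the first $j\ge1$ with $g(G_j)=1$.

**Proposition 2.1 (Zhang, Xue and Zheng, 2026, Algorithm 1 and the proof of Theorem 3.5).** *Given $m$ and a prefix-monotone trigger, one can sample exactly the outcome that equals $G_m$ if $\tau>m$, and equals $G_{\tau-1}$ together with the $\tau$-th trajectory otherwise. This takes $O(HS^2\log 2m)$ operations and $O(\log 2m)$ trigger evaluations.*

## 3 Limits of Exact Fast Simulation

### 3.1 UCBVI

**Theorem 3.1 (UCBVI executes iterated circuits).** *Let $f:\{0,1\}^q\to\{0,1\}^q$ be given by a Boolean circuit, let $x_0\in\{0,1\}^q$, and let $T\ge1$. Let $p$ be the circuit size plus $q+\log T$. In time $\mathrm{poly}(p)$ one can construct an integer $K\le T\cdot\mathrm{poly}(p)$ and the transitions of a deterministic MDP with $H=4$, one initial state, and two states $\oplus,\ominus$ at step four, with the following property.*

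*For every $c\in[1,K^{1/4}]$ there are rational rewards for which, under every tie-breaking rule, UCBVI visits $\oplus$ and $\ominus$ equally often in its first $K$ episodes if and only if the first bit of $f^T(x_0)$ is $0$. The rewards are computable in time $\mathrm{poly}(p)$ from an approximation of $c$ with relative error $1/\mathrm{poly}(p)$.*

The proof is in Appendix B. The permitted range of $c$ contains the standard logarithmic choices. On a deterministic MDP, (1) reduces to $Q_e=\min\{H,U_e\}$, so the theorem also covers the common variant that omits the running minimum.

Let **Counts** be the following problem. Given a deterministic MDP with $H=4$, one initial state and rational rewards, a rational $c$, an integer $K$, and two states, decide whether UCBVI visits the two states equally often in $K$ episodes.

**Corollary 3.2 (No fast-forwarding).**

1. *Counts is PSPACE-complete. No approximate simulator fast-forwards UCBVI unless $\mathrm{PSPACE}=\mathrm{BPP}$.*
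2. *Under SETH, for every $\epsilon>0$, no approximate simulator for UCBVI has expected running time $K^{1-\epsilon}$ times a polynomial in its input length.*

*Proof.* Counts is in PSPACE because one can run the learner while storing only the counts. Each comparison involves a bounded number of square roots and can be decided exactly by repeated squaring. For hardness, let $f$ be the step map of a polynomial-space machine whose first bit records acceptance, and let $T=2^q$.

On these instances the flow is deterministic, so an approximate simulator returns it with probability at least $3/4$. Stopping the simulator at twenty times its expected-time bound gives a bounded-error decision procedure.

For the second claim, take a CNF formula on $N$ variables. Let $f$ set its first bit to $1$ if the current assignment satisfies the formula, leave that bit unchanged otherwise, and advance to the next assignment. With $x_0=0$ and $T=2^N$, the simulator would decide $k$-SAT in time $2^{(1-\epsilon)N}\mathrm{poly}(N)$ for every $k$. ∎

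### 3.2 Q-Learning

The protocol of Jin et al. (2018) allows an arbitrary sequence of initial states. We use a sequence that is fixed in advance and has the form $w_1^{k_1}\cdots w_4^{k_4}$. Each $w_i$ is an explicit word of states, and each repetition count $k_i$ is given in binary. We call such a sequence a *schedule*.

Schedules are no obstacle to batch simulation on deterministic MDPs. The flow of a fixed policy over any interval follows from the number of times each initial state occurs in that interval.

**Theorem 3.3 (Hardness of per-visit Q-learning).** *Let $c$ lie between $1$ and a fixed power of $\log(SAK)$. Given a deterministic MDP with $H=2$ and a schedule of length $K$, it is NP-hard to decide which of two given actions Q-learning uses more often, under every tie-breaking rule. Under SETH, for every $\epsilon>0$, no approximate simulator has expected running time $K^{1-\epsilon}$ times a polynomial in its input length.*

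The proof is in Appendix C. It uses the dependence of (2) on the order of visits, which round-based variants discard.

## 4 Exact Fast Simulation under Transition Noise

### 4.1 Slack-Budgeted Batch Simulation

We return to UCBVI. Assume $H\ge2$ and $c\ge H\sqrt\iota$, where $\iota=\ln(2S^2AHK)$. The standard choice of $c$ satisfies this.

For an edge at a step $h<H$, define its *slack* and its *budget* by
$$
D_e=n_e(r_e-Q_e)+\sum_{s'}n_e(s')V_{h+1}(s')+c\sqrt{n_e},\qquad B_e=\Big\lfloor\frac{(D_e-1)^+}{H}\Big\rfloor. \tag{3}
$$
Thus $D_e=n_e(U_e-Q_e)\ge0$ if $n_e\geq1$, and $D_e=0$ otherwise. A new sample lowers the slack by at most $H$, and $Q_e$ cannot move until the slack is used up.

**The last step.** At step $H$ we have $Q_e=\min\{H,r_e+c/\sqrt{n_e}\}$, which is nonincreasing in $n_e$. At each state the learner therefore merges at most $A$ sorted lists. Its action counts are determined by the number of visits to that state. They can be computed in $\widetilde O(A)$ expected operations by random pivoting, with a binary search in each list.

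**The trigger.** Fix the learner state at the start of a batch, with greedy policy $\pi$. A *proposal* is an episode under $\pi$, stopped on reaching step $H$. For a flow $G$ of proposals, advance only the step-$H$ counts according to $G$ and perform one sweep. Call the resulting values $\widetilde Q(G)$ and $\widetilde V(G)$. Set $g(G)=1$ if some edge $e$ at a step $h<H$ satisfies one of the following:

- **(T1)** $G$ contains more than $B_e$ visits to $e$.
- **(T2)** $\widetilde\Pi_e(G):=\sum_{s'}n_e(s')\big(V_{h+1}(s')-\widetilde V_{h+1}(G)(s')\big)>1$.

Here $n_e(s')$, $V$ and $B_e$ are taken at the start of the batch. Since $\widetilde V(G)$ is nonincreasing as $G$ grows, $g$ is prefix monotone.

**Algorithm 1 (Exact simulation of UCBVI).** Repeat the following until $K$ episodes are complete.

1. Compute the greedy policy $\pi$ and the budgets (3).
2. Apply Proposition 2.1 to proposals under $\pi$, with trigger $g$ and with $m$ equal to the number of remaining episodes.
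3. Let $G$ be the returned flow, either $G_{\tau-1}$ or $G_m$. Add $G$ and the induced step-$H$ action counts to the learner's counts, and set $Q\leftarrow\widetilde Q(G)$.
4. If $\tau\le m$, run one ordinary episode followed by a sweep. Use the initial state and transitions of the $\tau$-th proposal for as long as the learner takes the proposed actions. From the first disagreement on, draw fresh transitions.

The transitions out of step $H$ do not affect the learner. Their counts are drawn from multinomial distributions at the end.

**Theorem 4.1 (Exactness).** *On every MDP, the flow and Q-table returned by Algorithm 1 have the same joint law as those of UCBVI after $K$ episodes.*

The proof is in Appendix D.

### 4.2 Computational Cost

**Theorem 4.2 (Square-root cost).** *Suppose that $\mathrm{Var}_{P_e}(V^\star_{h+1})\ge\sigma^2$ for every edge at a step $h<H$, where $\sigma\in(0,1]$. Each batch of Algorithm 1 costs $\widetilde O(HS^2A)$ expected operations, and the expected number of batches is*
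$$
\widetilde O\Big(\frac{c}{\sigma^2}\big(cH^2\sqrt{SAK}+H^4S^2A\big)\Big).
$$
*For $c=\widetilde O(H)$, the total expected cost is $\widetilde O\big(\sigma^{-2}(H^5S^{5/2}A^{3/2}\sqrt K+H^6S^4A^2)\big)$.*

The proof is in Appendix E.

**Remark 4.3 (Random MDPs satisfy the condition).** Zhang, Xue and Zheng (2026) test on MDPs with independent uniform rewards and uniform Dirichlet transition rows. For two distinct states $s_1,s_2$,
$$
\mathrm{Var}_{P_e}(V^\star_{h+1})\ge P_e(s_1)P_e(s_2)\big(V^\star_{h+1}(s_1)-V^\star_{h+1}(s_2)\big)^2 .
$$
Each $P_e(s_i)$ has density at most $S$. Given everything except the rewards at $(h+1,s_1)$, the value $V^\star_{h+1}(s_1)$ has density at most $A$. By a union bound, one may take $1/\sigma=\mathrm{poly}(S,A,H,1/\delta)$ with probability $1-\delta$.

**Remark 4.4 (A power of $1/\sigma$ is necessary).** In the MDP of Theorem 3.1, add two states at each step after the first, with rewards $1$ and $0$. Each moves to the next such pair uniformly at random. Divert each original transition at steps $h<4$ to the new reward-$1$ state with probability $1/(100K)$. The condition now holds with $\sigma^2=\Omega(1/K)$, and with probability at least $0.97$ the run is unchanged. Under SETH, no exact simulator therefore runs in expected time $K^{1-\epsilon}\sigma^{-o(1)}$ times a polynomial in its input length.

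## 5 Conclusion

The fast simulation of stage-based learners does not extend to UCBVI or per-visit Q-learning. Under SETH, their episodes must essentially be run one at a time in the worst case. For UCBVI, transition noise permits an exact simulator whose cost grows as $\sqrt K$.

The lower bounds concern the flow itself and use nearly tied actions. They do not rule out fast approximation of regret. We leave open whether $\sqrt K$ is optimal on noisy MDPs, whether Theorem 3.3 holds with a single initial state, and whether the results extend to Bernstein bonuses.

## References

- I. Adler, C. Papadimitriou and A. Rubinstein. On simplex pivoting rules and complexity theory. IPCO, 2014.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.
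- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019.
- P. Berenbrink, D. Hammer, D. Kaaser, U. Meyer, M. Penschuck and H. Tran. Simulating population protocols in sub-constant time per interaction. ESA, 2020.
- V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. COLT, 2019.
- L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. COLT, 2013.
- J. Fearnley and R. Savani. The complexity of the simplex method. STOC, 2015.
- A. E. Holroyd, L. Levine, K. Mészáros, Y. Peres, J. Propp and D. B. Wilson. Chip-firing and rotor-routing on directed graphs. In *In and Out of Equilibrium 2*, 2008.
- R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.
- C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
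- D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 1952.
- J. Petrack and D. Doty. Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction. arXiv:2508.04079, 2025.
- L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. STOC, 1973.
- H. Zhang, L. Xue and Z. Zheng. Exact fast batch simulation for tabular reinforcement learning. arXiv:2610.04746, 2026.
- Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

---

Appendix A reviews related work. Appendices B and C prove the lower bounds, and each has its own local notation. Appendices D and E analyze Algorithm 1.

## A Related Work

**Exact simulation with aggregate counts.** The closest work is Zhang, Xue and Zheng (2026). It supplies Proposition 2.1 and targets learners with sparse updates, such as those of Bai et al. (2019) and Zhang, Zhou and Ji (2020). Berenbrink et al. (2020) and Petrack and Doty (2025) give exact batching methods for population protocols and reaction networks. We know of no earlier sublinear exact simulator, or simulation lower bound, for unmodified UCBVI or Q-learning.

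**Hardness of predicting algorithms.** Reductions from circuit iteration are known for simplex pivoting and policy iteration (Adler et al., 2014; Fearnley and Savani, 2015). Balaji et al. (2019) show that value iteration is hard when the horizon is given in binary. Planning is trivial in our instances, and the hardness comes from exploration. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent on a chosen cyclic data sequence. We share their idea of compiling a circuit into a repeated list of elementary updates. In Theorem 3.1, the learner must also generate that list itself.

**Tools.** Our cycling states resemble rotor-routers (Holroyd et al., 2008). Lemma B.2 is a potential argument of Frank–Wolfe type. The encoding of assignments by residues in Appendix C goes back to Stockmeyer and Meyer (1973). Equation (9) is the recursion of Lindley (1952), and Lemma E.3 is a discrete occupation-time estimate in the spirit of Tanaka's formula. That random-walk noise makes changes of leader rare was exploited by Devroye et al. (2013).

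## B Proof of Theorem 3.1

We first define an abstract machine and program it. We then show that UCBVI settles into running this machine.

### B.1 A switch machine

The machine has $J$ *switches*, grouped into pairs $u=\{g_u,g_u'\}$ called *cells*. Switch $g$ has a value $x_g\in\{-1,0,1\}$. Put $y_u=x_{g_u}+x_{g'_u}$ and $z=\sum_gx_g$. *Calling* a switch $g$ in cell $u$ has the following effect.

- **(R1)** If $x_g\ne0$, then $x_g\leftarrow0$.
- **(R2)** If $x_g=0$ and $y_u\neq0$, then $x_g\leftarrow-y_u$.
- **(R3)** If $x_g=y_u=0$, then $x_g\leftarrow-\operatorname{sign}z$. Either sign is allowed if $z=0$.

**Lemma B.1 (Programming).** *In time $\mathrm{poly}(p)$ one can construct an even $J\ge100$ and a word $W=W_0\cdots W_{\ell-1}$ of calls, in which every switch occurs the same positive even number of times, with the following property. Start from any configuration in $\{\pm1\}^J$, execute $W$ at least $2T+2$ times, and then execute all but its last two letters. Then $z=0$ if and only if the first bit of $f^T(x_0)$ is $0$.*

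*Proof.* Say that cell $u$ *holds* $\chi\in\{\pm1\}$ if $(x_{g_u},x_{g'_u})=(\chi,-\chi)$. Such a cell contributes $0$ to $z$. Calling $g_u'$ makes it contribute $\chi$, while calling $g_u$ makes it contribute $-\chi$. We call either operation *opening* the cell. By (R2), repeating the same call restores it.

Begin $W$ with $g'_ug'_u$ for every cell. Starting from $\{\pm1\}^J$, this makes every cell hold a sign, and it preserves any sign already held.

To write to a cell $w$ from one or three other distinct cells, make the following calls.

1. Call $g_w,g_w'$. This sets $w$ to $(0,0)$.
2. Open the input cells with the desired signs. Now $z$ is the signed sum of the inputs, which is odd.
3. Call $g_w'$ and then $g_w$. By (R3) and (R2), $w$ now holds the sign of that sum.
4. Restore the input cells.

Reserve a reference cell $0$ that is never written. Read a cell as the bit $1$ if it holds the same sign as cell $0$. One-input writes then give copying, negation and constants. The majority of two cells and the negated reference is their conjunction. We can therefore evaluate any circuit gate by gate in work cells, and copy its outputs back to its input cells.

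Do this for the following map on triples $(i,x,o)$, where $i$ is a binary counter with enough bits to store $T$ and $o$ is one bit:
$$
(i,x,o)\mapsto\begin{cases}(i+1,\ f(x),\ o),& i<T,\\ (0,\ x_0,\ \text{first bit of }x),& i\ge T.\end{cases}
$$
From any triple, a restart occurs within $T+1$ iterations. After $T+1$ further iterations, $o$ is the first bit of $f^T(x_0)$, and it remains so.

Every switch has so far been called an even number of times. Add unused cells so that $J\ge100$. Append pairs $gg$, which change nothing, and end with $g'_0\,g'_o\,g'_0\,g'_o$. Choose the pairs so that all switches occur equally often in $W$. Two letters before the end, only cells $0$ and $o$ are open, so $z=0$ exactly when $o=0$. ∎

### B.2 The MDP

Note that $\ell\ge2J$. Let $C$ be a sufficiently large absolute constant, and set
$$
M=625\,\ell^5,\qquad \eta=\frac1{1000M},\qquad N=\lceil M^C\sqrt T\,\rceil,\qquad t_0=MN^2,\qquad K=t_0+J-2 .
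$$
Then $K\le T\cdot\mathrm{poly}(p)$. The transitions are as follows, where $m_h$ is the number of edges at step $h$.

| Step | States | Actions | $m_h$ |
|---|---|---|---|
| 1 | the root | $j\in\{0,\dots,M-1\}$, leading to switch $W_{j\bmod\ell}$ | $M$ |
| 2 | the switches $g$ | $\pm$, leading to $(u,\pm)$, where $u$ is the cell of $g$ | $2J$ |
| 3 | $(u,+)$ and $(u,-)$ | one action, leading to $\oplus$ and $\ominus$ respectively | $J$ |
| 4 | $\oplus,\ominus$ | one action | $2$ |

Every edge at step $h$ lies on a fraction $1/m_h$ of the $2M$ paths. Put $\lambda_h=\frac12(m_h/t_0)^{3/2}$, so that $\lambda_1=1/(2N^3)$ is rational.

For each switch, choose one root action $j$ leading to it and set $d_j=1$. Set $d_j=0$ for the other root actions. Let $\bar c$ be rational with $|\bar c/c-1|\le\eta$. Root action $j$ has reward
$$
r_j=\bar c\,\lambda_1\,(1+d_j-j/M)\in[0,1],
$$
and all other rewards are zero.

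Define $x_g=n_{(g,+)}-n_{(g,-)}$, and define $y_u$ and $z$ from these as before. Then $y_u$ is the difference between the visit counts of $(u,+)$ and $(u,-)$. Likewise, $z$ is the difference between the visit counts of $\oplus$ and $\ominus$. The *weight* of an edge is $w_e=r_e/c+n_e^{-1/2}$.

### B.3 Stabilization

All exponents hidden in $M^{O(1)}$ below are independent of $C$.

**Lemma B.2 (Coarse balance).** *There is $\Delta=M^{O(1)}t_0^{3/4}$ such that the following holds after $t$ episodes, for every $t\in[t_0/2,K]$. Every edge has $Q_e=U_e$, and every edge at step $h$ has $|n_e-t/m_h|\le\Delta$.*

*Proof.* Transitions are deterministic, so each $U_e$ is nonincreasing in time and $Q_e=\min\{4,U_e\}$. While the root has value $4$, the played path satisfies $\sum_e(r_e+c/\sqrt{n_e})\ge4$. It therefore contains an edge with $n_e\le2c^2$. There are at most $2M$ edges, so this phase lasts $t_*\le6M\sqrt K$ episodes.

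Afterwards the root has value below $4$. If $Q_e<4$, then $Q_e=U_e$ and the successor of $e$ also has value below $4$. Hence $Q_e=U_e$ and $n_e\ge1$ for all edges, and the learner plays a path of maximum weight.

Let $\Phi=\sum_e\sqrt{n_e}$ and $\Gamma=\sum_h\sqrt{m_h}$. By Cauchy–Schwarz, $\Phi\le\Gamma\sqrt t$. Also by Cauchy–Schwarz, the average of $\sum_{e\in\text{path}}n_e^{-1/2}$ over all paths is
$$
\sum_e\frac{n_e^{-1/2}}{m_{h(e)}}\ge\frac{\Gamma^2}{\Phi}.
$$
Since $0\le r_j/c\le3\lambda_1$, the played path has $\sum n_e^{-1/2}\ge\Gamma^2/\Phi-3\lambda_1$. Using $\sqrt{n+1}-\sqrt n\ge\frac12(n^{-1/2}-n^{-3/2})$, each episode after $t_*$ increases $\Phi^2$ by at least
$$
\Gamma^2-\Phi\Big(3\lambda_1+\sum_{e\in\text{path}}n_e^{-3/2}\Big).
$$
Sum this over episodes and use $\sum_nn^{-3/2}\le3$ for each edge. This gives
$$
\Phi^2\ge\Gamma^2(t-t_*)-\Gamma\sqrt t\,(3\lambda_1t+6M)\ge\Gamma^2t-M^{O(1)}\sqrt t .
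$$
Thus $\Gamma\sqrt t-\Phi\le M^{O(1)}$. Finally, the counts at each step sum to $t$, so
$$
\sum_{e\text{ at step }h}\Big(\sqrt{n_e}-\sqrt{t/m_h}\Big)^2=2\sqrt{t/m_h}\,\Big(\sqrt{m_ht}-\sum_{e\text{ at step }h}\sqrt{n_e}\Big).
$$
The four brackets on the right are nonnegative and sum to $\Gamma\sqrt t-\Phi$. Hence $|\sqrt{n_e}-\sqrt{t/m_h}|\le M^{O(1)}t^{1/4}$, which gives the claim. ∎

From now on we work in the window $I=[(1-\eta)t_0,K]$. For large $C$, every count at step $h$ lies within $(1\pm2\eta)t_0/m_h$ throughout $I$. By the mean value theorem, any two edges $e,e'$ at step $h$ then satisfy
$$
n_{e'}^{-1/2}-n_e^{-1/2}=\theta\lambda_h(n_e-n_{e'})\quad\text{for some }\theta\text{ with }|\theta-1|\le4\eta. \tag{4}
$$

**Lemma B.3 (The switches settle).** *After the first $O(J\Delta\log t_0)$ episodes of $I$, all $x_g$ lie in $\{-1,0,1\}$ and every visit to a switch obeys (R1)–(R3).*

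*Proof.* Let $X=\max_g|x_g|$. By (4), $Q_{(g,-)}-Q_{(g,+)}$ is a positive multiple of
$$
x_g+\kappa y_u+\kappa'z,\qquad\text{where }0.35\le\kappa\le0.36\text{ and }0<\kappa'\le1.01J^{-3/2}. \tag{5}
$$
A visit lowers $x_g$ by one if (5) is positive, and raises it by one if (5) is negative. Since $J\ge100$, we have $|\kappa'z|\le0.11X$. If $x_g>0$, then $y_u\ge-X$, and symmetrically if $x_g<0$. A visit therefore moves $x_g$ toward zero whenever $|x_g|>0.47X$.

Suppose $X\le B$ for an integer $B\ge1$, and let $B'=\lfloor0.47B\rfloor+1\le B$. A switch with $|x_g|\le B'$ keeps this property. Any other switch moves toward zero at each visit. So $X\le B$ persists, and $X\le B'$ once every switch has had $B$ further visits.

At the start of $I$ we may take $B=\lceil2\Delta\rceil$. By Lemma B.2, any $L$ consecutive episodes in $I$ visit each switch at least $L/J-4\Delta$ times. Each reduction from $B$ to $B'$ thus takes $O(J\Delta)$ episodes. Since $B'\le2B/3$ for $B\ge2$, we reach $X\le1$ after $O(\log t_0)$ reductions.

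Rule (R1) now follows from $1>0.47$, rule (R2) from $0.35>0.11$, and rule (R3) from $\kappa'>0$. ∎

Give root action $j$ the *ticket* $\tau_j=M(n_j-d_j)+j$. The set of *used* tickets is $\mathcal U=\{i\ge0:i<\tau_{i\bmod M}\}$. Playing $j$ adds $\tau_j$ to $\mathcal U$. After $t\in I$ episodes we have $|\mathcal U|=t-J$, and the number of visits to switch $g$ is
$$
1+\#\{i\in\mathcal U:W_{i\bmod\ell}=g\}. \tag{6}
$$

**Lemma B.4 (The clock settles).** *After the first $O(M\Delta\log t_0)$ episodes of $I$, we have $\mathcal U=\{0,\dots,t-J-1\}$ at every time $t$.*

*Proof.* Wait until Lemma B.3 applies. Let $\underline\tau=\min_j\tau_j$ be the smallest unused ticket, and let $Y=\max\mathcal U+1-\underline\tau\ge0$. We must show that $Y$ becomes and stays zero.

The set $\mathcal U$ consists of $\{0,\dots,\underline\tau-1\}$ and at most $Y$ other tickets. So root counts differ by at most $Y+2$. By (6) and $X\le1$, counts at steps two, three and four differ by at most $\ell+Y$, $2(\ell+Y)$ and $\ell$, respectively. Since $\lambda_3,\lambda_4\le\lambda_2$, equation (4) shows that the total weights of any two paths over steps two to four differ by at most $5\lambda_2(\ell+Y)$.

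Let $j$ be the action played, and let $j'$ be the action with ticket $\underline\tau$. Greediness gives the first inequality below. Equation (4) and the definition of the rewards give the second:
$$
5\lambda_2(\ell+Y)\ \ge\ w_{j'}-w_j\ \ge\ \frac{\lambda_1}{M}(\tau_j-\underline\tau)-2\eta\lambda_1-4\eta\lambda_1(Y+2).
$$
We have $M\lambda_2/\lambda_1=(2J)^{3/2}M^{-1/2}\le1/(25\ell)$ and $M\eta=10^{-3}$. Hence
$$
\tau_j-\underline\tau\le(Y+1)/4. \tag{7}
$$

Suppose $Y\le B$ for an integer $B\ge1$, and let $B'=\lfloor(B+1)/4\rfloor+1\le B$. By (7), each newly used ticket $i$ satisfies $i+1-\underline\tau\le B'$. This remains true later because $\underline\tau$ never decreases. So $Y\le B$ persists, and $\underline\tau\le|\mathcal U|\le\underline\tau+B$. After $2B$ further episodes, $\underline\tau$ has grown by at least $B$ and exceeds every ticket that was used at the start. From then on $Y\le B'$.

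Initially $Y=O(M\Delta)$ by Lemma B.2. Since $B'\le2B/3$ for $B\ge2$, we have $Y\le1$ permanently after $O(M\Delta)$ episodes. Finally, $Y=1$ is impossible, since it would make $\underline\tau$ both used and unused. ∎

*Proof of Theorem 3.1.* For large $C$, the waiting time in Lemma B.4 is at most $\eta t_0/2$, and also $\eta t_0/2\ge(2T+4)\ell$. In the rest of $I$, episode $t+1$ calls switch $W_{(t-J)\bmod\ell}$, and the call obeys (R1)–(R3).

Whenever $\ell$ divides $t-J$, equation (6) shows that every switch has been visited an odd number of times. So $x\in\{\pm1\}^J$ at those times. At least $2T+2$ complete executions of $W$ follow the first such time. Since $K-J\equiv-2\pmod\ell$, the run ends two letters before the end of a further execution. By Lemma B.1, $z=0$ after episode $K$ exactly when the first bit of $f^T(x_0)$ is $0$. ∎

## C Proof of Theorem 3.3

**The Q-values.** For $H=2$, unrolling (2) shows that an action used $n\ge1$ times has
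$$
Q=r+\beta(n)+\bar v(n),\qquad \beta(n)=\sum_{i\le n}\omega_{n,i}\frac c{\sqrt i},\qquad\bar v(n)=\sum_{i\le n}\omega_{n,i}v_i,\qquad\omega_{n,i}=\frac{3i(i+1)}{n(n+1)(n+2)}.
$$
Here $v_i$ is the next-state value read at the $i$-th use, and the weights sum to one. We have $\beta(n)=\frac65cn^{-1/2}(1+O(1/n))$. The decrement of $\beta$ is positive for all $n\ge1$ and equals
$$
\gamma(n):=\beta(n)-\beta(n+1)=\alpha_{n+1}\Big(\beta(n)-\frac c{\sqrt{n+1}}\Big)=\tfrac35cn^{-3/2}\big(1+O(1/n)\big). \tag{8}
$$

**Encoding assignments.** Take a $k$-CNF formula with $N$ variables and $J$ clauses, with $N$ large. Split the variables into blocks of at most $\ell=\lceil2\log_2N\rceil$ bits. Give the blocks distinct primes $p_b\in(2^\ell,2^{\ell+1})$. An integer $t$ encodes the assignment whose block $b$ consists of the low-order bits of $t\bmod p_b$.

By the Chinese remainder theorem, every assignment is encoded by some $t<T:=\prod_bp_b=2^{N+o(N)}$. Put $y_j(t)=-1$ if the assignment satisfies clause $j$, and $y_j(t)=+1$ otherwise. The function $y_j$ has a period $\pi_j\le N^{O(k)}$.

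**The instance.** Step two has two states, $+$ and $-$, each with one action and zero reward. We call them *terminals*. Step one has the following states.

- Feeders $f_+$ and $f_-$ each have one zero-reward action, leading to $+$ and $-$ respectively.
- A detector $g$ has two zero-reward actions, leading to $+$ and $-$.
- Each clause has a state $q_j$ with actions $0,\dots,4\pi_j-1$. Actions $4t,\dots,4t+3$ lead to the terminals $y_j(t),-y_j(t),-y_j(t),y_j(t)$.

Let $\mathsf q=q_1\cdots q_J$. For $i\ge0$, let $\mathsf S_i=f_-^{\,i}\,gg\,f_+^{\,i}$ and $\mathsf S_{-i}=f_+^{\,i}\,gg\,f_-^{\,i}$. Define the words
$$
u=q_1^{4\pi_1}\cdots q_J^{4\pi_J}\,gg,\qquad w=(\mathsf q\,gg\,\mathsf q)\ \mathsf S_{1-J}\ (g\,f_+f_-\,g)\ \mathsf S_J\ (\mathsf q\,gg\,\mathsf q).
$$
Choose $L$, polynomial in $N$, with $L\ge\max\{c,|u|,|w|\}$. Let $n_0=L^CT$ and $n_1=L^Cn_0$ for a large absolute constant $C$. The schedule is
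$$
(f_+f_-)^{n_1}\ \ u^{n_0}\ \ w^T\ \ (\mathsf S_{-1}\,g).
$$
Its length is $K=2^{N+o(N)}$. In particular $\log K=O(N)$, so the requirement $L\ge c$ is consistent.

Let $\rho=L^{C_0}n_1^{-3/2}$, where the absolute constant $C_0$ is fixed in the next proof and does not depend on $C$. Action $a$ of $q_j$ has reward $(L-a)\varepsilon$, for a rational $\varepsilon\in[2\rho,4\rho]$.

**Lemma C.1 (Cycling).** *At $g$ and at each $q_j$, once all actions have been tried, the learner always picks a least-used action. At $q_j$ it picks the least-used action of lowest index.*

*Proof.* We use induction over episodes. After the first block of the schedule, a terminal with $n$ visits has value $\beta(n)\le1/4$. Rewards are also at most $1/4$. So an action used $n_*=O(L^2)$ times has $Q<2$, and it is not chosen while an untried action remains at its state. With the induction hypothesis, this shows that the action counts at any one state have so far differed by at most $n_*$.

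This has two consequences. First, the terminal counts differ by at most $L^{O(1)}$. Indeed, half of the actions at $g$ and at each $q_j$ lead to each terminal, and the feeder counts differ by at most $L$. Second, the $i$-th uses of two actions at one of these states are at most $L^{O(1)}$ episodes apart. Indeed, at most $L(2n_*+1)$ visits to the state separate them, and after the first block the state recurs at least every $2L$ episodes.

By (8), for a suitable $C_0$, the values read at these two uses differ by at most $\rho$. Hence $|\bar v_a(n)-\bar v_{a'}(n)|\le\rho$ whenever both are defined.

Let $a'$ be least used, so that $n_{a'}\le2n_0$. Suppose $n_a>n_{a'}$. Terminal values decrease over time, so $\bar v_a$ is nonincreasing, and
$$
Q_a-Q_{a'}\le L\varepsilon+\rho-\gamma(n_{a'})<0 .
$$
The last inequality holds for large $C$ because $\gamma(n_{a'})=\Omega(n_0^{-3/2})$. If instead $n_a=n_{a'}$ and $a'<a$ at $q_j$, then $Q_{a'}-Q_a\ge\varepsilon-\rho>0$. ∎

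*Proof of Theorem 3.3.* By Lemma C.1 and its proof, after $i\ge n_*$ copies of $u$, every action at $g$ and at each $q_j$ has been used exactly $i$ times. The terminal counts are then equal. From then on, each $q_j$ cycles through its actions in order. The visits to $g$ come in consecutive pairs, each of which uses both actions.

Let $v_i^\pm$ be the value read at the $i$-th use of the detector action leading to $\pm$. Put $E=\sum_ii(i+1)(v_i^+-v_i^-)$. Between pairs, $E$ is a positive multiple of $Q_{(g,+)}-Q_{(g,-)}$, so its sign decides which action comes first in the next pair.

Let $\kappa=n_0^2\gamma(n_1)$. During $u^{n_0}$ only the first $n_*$ terms of $E$ can be nonzero. So at the end of that block, $|E|\le L^{O(1)}\kappa/n_0^2$.

Define the *score* of a pair as the count of terminal $-$ when the pair reads it, minus the count of terminal $+$ when the pair reads it. Consider copy number $t\in\{0,\dots,T-1\}$ of $w$, and let $b_t$ be the number of clauses violated by assignment $t$. The terminal counts are equal before each of the five factors of $w$. Since $-\sum_jy_j(t)=J-2b_t$, the five scores are
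$$
J-2b_t,\qquad1-J,\qquad\chi_t,\qquad J,\qquad-(J-2b_t).
$$
Here $\chi_t\in\{\pm1\}$ is the action taken first in the middle pair. The first two scores sum to $1-2b_t$, and all five sum to $1+\chi_t$.

Suppose this copy starts with detector counts $i$ and terminal counts $n$, and put $\kappa_t=i^2\gamma(n)$. By (8), each of its pairs adds $\kappa_t(\text{score}+O(L^2/n_0))$ to $E$. For large $C$, every $\kappa_t$ lies in $[0.99\kappa,1.01\kappa]$. The same estimates apply to the final word $\mathsf S_{-1}$. The initial value of $E$ and all error terms together are at most $\kappa/10$ in absolute value, since $n_0=L^CT$.

As long as no satisfying assignment has appeared, induction on $t$ gives $E\le-0.89\kappa$ before the middle pair. So $\chi_t=-1$ and the scores sum to zero. If the formula is unsatisfiable, then $E\le-0.89\kappa$ after the final $\mathsf S_{-1}$.

Otherwise, at the first satisfying assignment we have $E\ge0.89\kappa$ before the middle pair, and the scores sum to $2$. No copy of $w$ has a negative sum. Hence $E\ge(1.98-1.01-0.1)\kappa>0$ after the final $\mathsf S_{-1}$.

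The last episode therefore uses the detector action $+$, leaving it ahead by one visit, exactly when the formula is satisfiable. The instance has polynomial size for fixed $k$, and $K=2^{N+o(N)}$. Both claims follow as in Corollary 3.2. ∎

## D Proof of Theorem 4.1

Fix the learner state at the start of a batch, and take an independent sequence of proposals. Run every episode of UCBVI from its proposal as in step 4 of Algorithm 1. Given the past, each transition from an edge $e$ has law $P_e$. This is therefore a valid run of UCBVI. Quantities without superscripts refer to the start of the batch, and a superscript $j$ refers to this run after $j$ episodes.

**Lemma D.1 (Safe prefixes).** *If $g(G_j)=0$, then UCBVI takes the proposed actions in episodes $1,\dots,j$, and $Q^j=\widetilde Q(G_j)$.*

*Proof.* We use induction on $j$, the case $j=0$ being immediate. Let $e$ be an edge visited in $G_j$ at a step $h<H$. Since (T1) fails, $B_e\ge1$ and $D_e\ge1+HB_e$. For $i\le j$, the backup $\widetilde U_e(G_i)$ in the sweep defining $\widetilde Q(G_i)$ satisfies
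$$
n_e\big(\widetilde U_e(G_i)-Q_e\big)=D_e-\widetilde\Pi_e(G_i)\ge0,
$$
because (T2) fails. So $\widetilde Q_e(G_i)=Q_e$, and by induction $Q_e^{j-1}=Q_e$. No competing Q-value has increased, so $e$ is still the greedy choice in episode $j$. That episode therefore follows its proposal.

We prove $Q^j=\widetilde Q(G_j)$ by backward induction on $h$. It holds at step $H$ by construction. Let $h<H$, and assume it at step $h+1$.

If $e$ is not visited in $G_j$, then $U^j_e=\widetilde U_e(G_j)\le\widetilde U_e(G_{j-1})$. Hence $Q_e^j=\min\{\widetilde Q_e(G_{j-1}),U_e^j\}=\widetilde Q_e(G_j)$.

If $e$ is visited, it has at most $B_e$ new samples, and each contributes at least $-H$ to (3). Hence
$$
n_e^j(U_e^j-Q_e)\ge D_e-\widetilde\Pi_e(G_j)-HB_e\ge0,
$$
and $Q_e^j=Q_e=\widetilde Q_e(G_j)$. ∎

*Proof of Theorem 4.1.* By Proposition 2.1, step 2 returns the flow and the boundary trajectory of the proposals with their correct joint law. By Lemma D.1, step 3 computes the state of the coupled UCBVI run after $\min\{\tau-1,m\}$ episodes. If $\tau\le m$, step 4 is its next episode.

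The end of the batch is a stopping time for the proposals and fresh transitions. The counts and Q-table are the complete learner state. Restarting with fresh proposals therefore continues a valid run of UCBVI. ∎

## E Proof of Theorem 4.2

Now a superscript $k$ refers to the learner after $k$ episodes of the whole run. Let $s_h^k$ and $e_h^k$ be the state and edge at step $h$ of episode $k$. For an edge at a step $h<H$, define the *push*
$$
\Pi_e^k=\sum_{s'}n_e^k(s')\big(V_{h+1}^{k-1}-V_{h+1}^k\big)(s')\ge0 .
$$
If episode $k$ does not visit $e$, put $\xi_e^k=0$. If it does, put
$$
\zeta_e^k=r_e+V^{k-1}_{h+1}(s^k_{h+1})-Q_e^{k-1}\in[-H,2H],\qquad\xi_e^k=\zeta_e^k+c\Big(\sqrt{n_e^k}-\sqrt{n_e^{k-1}}\Big)\in[-H,3c].
$$
When $n_e^k\ge1$, equation (3) gives $n_e^k(U_e^k-Q_e^{k-1})=D_e^{k-1}+\xi_e^k-\Pi_e^k$. Hence, in all cases,
$$
D_e^k=\big(D_e^{k-1}+\xi_e^k-\Pi_e^k\big)^+. \tag{9}
$$
Assign to a visit of $e$ in episode $k$ the *charge* $c/(c+D_e^{k-1})$. Let $\Psi$ be the total charge and $\Pi$ the total push, over all episodes and all steps $h<H$.

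**Lemma E.1 (Charging).** *The number of batches is at most $1+\Pi+6\Psi$.*

*Proof.* First, every non-greedy edge has zero slack. This holds initially. A greedy edge loses its status only when its Q-value drops, and this leaves it with zero slack. By (9), the slack then stays zero until the next visit.

Every batch except possibly the last ends with a trigger. We show that it contains charge at least $1/6$ or push at least $1$.

*Case 1: episode $\tau$ departs from its proposal.* The edge taken at the departure was non-greedy at the start of the batch and has not been visited since. Its slack is zero, so the visit has charge $1$.

*Case 2: episode $\tau$ follows its proposal and (T1) holds at $e$.* Then $e$ has $B_e+1$ visits in the batch. By (3) and (9), its slack before each of them is at most $1+H(B_e+1)+3cB_e\le5c(B_e+1)$. Their total charge is at least $1/6$.

*Case 3: episode $\tau$ follows its proposal and (T1) fails everywhere.* Choose an edge $e$ satisfying (T2) at the largest possible step $h$. Both conditions fail at all later steps. The backward induction in Lemma D.1 therefore still shows that the true values at step $h+1$ after the batch equal $\widetilde V_{h+1}(G_\tau)$. Counts only grow, so the pushes on $e$ in the batch sum to at least $\widetilde\Pi_e(G_\tau)>1$. ∎

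Let $\mathcal R=cH^2\sqrt{SAK}+H^4S^2A\iota^2$. For $e=e_h^k$, define
$$
\varepsilon_h^k=|Q_e^{k-1}-Q_e^\star|+P_e|V_{h+1}^{k-1}-V_{h+1}^\star| .
$$
The first bound in the next lemma follows the analysis of Azar et al. (2017).

**Lemma E.2 (Cumulative optimism).** *The quantities $\mathbb E\sum_{k,h}\varepsilon_h^k$, $\mathbb E\Pi$ and $\mathbb E\sum_eD_e^K$ are all $O(\mathcal R)$.*

*Proof.* Draw the successive next states of each edge in advance, and let $\widehat P_{e,n}$ be the empirical law of the first $n$. By the inequalities of Hoeffding and Bernstein and a union bound, there is an event $\mathcal E$ of probability at least $1-1/K$ on which, for all $e$, $s'$ and $n\le K$,
$$
|(\widehat P_{e,n}-P_e)V^\star_{h+1}|\le\frac c{\sqrt n},\qquad\widehat P_{e,n}(s')\le\Big(1+\frac1H\Big)P_e(s')+\frac{3H\iota}n .
$$
On $\mathcal E$, induction gives $Q^k\ge Q^\star$ for all $k$. Moreover, at any time when $e$ has $n\ge1$ samples,
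$$
Q_e-Q_e^\star\le U_e-Q^\star_e\le\widehat P_{e,n}(V_{h+1}-V^\star_{h+1})+\frac{2c}{\sqrt n}\le\Big(1+\frac1H\Big)P_e|V_{h+1}-V_{h+1}^\star|+\frac{2c}{\sqrt n}+\frac{3SH^2\iota}n. \tag{10}
$$

Put $R_h=\mathbb E\sum_k|Q^{k-1}-Q^\star|(e_h^k)$ and $R_h'=\mathbb E\sum_k|V_h^{k-1}-V_h^\star|(s_h^k)$. On $\mathcal E$, greediness bounds each term of the second sum by the corresponding term of the first. The complement of $\mathcal E$ contributes at most $H$ to either expectation. So $R_h'\le R_h+H$.

Sum (10) over the visits at step $h$, bounding each first visit by $H$. This gives
$$
R_h\le(1+1/H)R'_{h+1}+O\big(c\sqrt{SAK}+H^2S^2A\iota^2\big).
$$
Since $(1+1/H)^H\le3$, we obtain $\sum_h(R_h+R'_h)=O(\mathcal R)$. This proves the first bound.

By telescoping,
$$
\Pi=\sum_k\sum_{h<H}\big(V^{k-1}_{h+1}-V^K_{h+1}\big)(s^k_{h+1}).
$$
On $\mathcal E$ we have $V^K\ge V^\star$, so $\mathbb E\Pi\le\sum_hR_h'+H^2$.

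Finally, on $\mathcal E$, optimism and (10) give
$$
D_e^K\le\sum_{s'}n_e^K(s')\big(V^K_{h+1}-V_{h+1}^\star\big)(s')+2c\sqrt{n_e^K}.
$$
Use $V^K\le V^{k-1}$ for the sample from episode $k$. Off $\mathcal E$, use $\sum_eD_e^K\le3cHK$, which follows from (9). This gives $\mathbb E\sum_eD_e^K\le\sum_hR'_h+2cH\sqrt{SAK}+3cH$. ∎

**Lemma E.3 (Time near zero slack).** *Under the variance condition, $\mathbb E\Psi=O\big(c\,\sigma^{-2}\mathcal R\log(cK)\big)$.*

*Proof.* Let $\phi(x)=(x+2H)\ln(2+x/H)$ on $[-H,3cK]$. Then $\phi''(x)=1/(x+2H)$, and $1\le\phi'\le\Lambda:=1+\ln(2+3cK)$. Write $D=D_e^{k-1}$ and $\zeta=\zeta_e^k$. By (9),
$$
\phi(D_e^k)\ge\phi(D+\xi_e^k)-\Lambda\Pi_e^k .
$$
At a visit to $e$, the inequality $\xi_e^k\ge\zeta$ and Taylor's theorem give
$$
\phi(D+\xi_e^k)\ge\phi(D+\zeta)\ge\phi(D)+\phi'(D)\,\zeta+\frac{\zeta^2}{2(D+4H)} .
$$
Condition on the history up to the choice of $e$. The Bellman equation gives $\mathbb E\zeta\ge-\varepsilon_h^k$. Since $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$, we also have
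$$
\mathbb E\zeta^2\ge\mathrm{Var}_{P_e}(V_{h+1}^{k-1})\ge\frac{\sigma^2}2-P_e\big(V^{k-1}_{h+1}-V^\star_{h+1}\big)^2\ge\frac{\sigma^2}2-H\varepsilon_h^k .
$$
Sum over episodes and edges, and use $\phi(D_e^K)-\phi(0)\le\Lambda D_e^K$. By Lemma E.2,
$$
\mathbb E\sum_{\text{visits}}\frac{\sigma^2}{4(D_e^{k-1}+4H)}\le\Lambda\,\mathbb E\sum_eD_e^K+\Lambda\,\mathbb E\Pi+(\Lambda+1)\,\mathbb E\sum_{k,h}\varepsilon_h^k=O(\Lambda\mathcal R).
$$
Since $c\ge H$, the charge of a visit is at most $4c/(D_e^{k-1}+4H)$. The claim follows. ∎

*Proof of Theorem 4.2.* By Lemmas E.1–E.3 and $\sigma\le1$, the expected number of batches is $O(c\,\sigma^{-2}\mathcal R\log(cK))$. A trigger evaluation consists of at most $S$ selections at the last step and one sweep, so it costs $\widetilde O(HS^2A)$ expected operations. By Proposition 2.1, a batch needs $O(\log 2K)$ such evaluations and $O(HS^2\log 2K)$ further operations. The remaining steps of the batch cost $\widetilde O(HS^2A)$. Multiplying the cost per batch by the expected number of batches gives the stated bounds. ∎
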